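# How Long Can the Coastline Be? Perimeter Thresholds for Inference in Generalized Geoadditive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a fixed, known polygon, the covariate effects in a generalized geoadditive model can be estimated as accurately as if the spatial effect were given. We determine how far this oracle rate extends when the domain is a simple polygon of perimeter $L=n^\lambda$ in the unit square, with its boundary known up to a Hausdorff error $\tau$. We treat log-linear Poisson and negative binomial models, logistic models, and Gaussian models, with design density bounded above and below. Suppose that the covariate effects have two bounded derivatives and the spatial effect has three. In supremum norm, the critical value of $\lambda$ is then $13/15$ if $\tau=0$. It is $1/2$ if $0<\tau\ll1/L$, and $1/10$ if $\tau\ge(\log n)^4/L$. In the last two cases we find the minimax rate for every $\lambda\in(0,1)$, up to logarithmic factors. The same thresholds govern the existence of uniformly valid confidence bands of oracle width, again up to logarithms. The results are proved for general smoothness orders of at least one.

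**KEYWORDS:** Complex domain; Leakage; Matching; Minimax lower bound; Oracle rate; Unpredictable path.

## 1. Introduction

Spatial regression is often carried out over regions cut by bays, rivers, and canals. Two sites on opposite banks are close in the plane, yet their spatial effects may differ greatly. A smoother that pools them is said to leak (Ramsay 2002; Wood, Bravington, and Hedley 2008). Yu et al. (2019) addressed this problem for count and binary responses by fitting a generalized geoadditive model (GGAM) with splines on a triangulation of the domain. They showed that their two-stage estimator of a covariate effect behaves like an oracle that knows all other components. This gives a simultaneous confidence band (SCB) of width $n^{-2/5}$, up to logarithms.

Their application shows why the complexity of the domain deserves a place in the theory. The Tampa-St. Petersburg crash data have 1761 observations, and the triangulation has 1869 triangles. The asymptotic results, however, concern a fixed polygon. A triangulation $\triangle$ obeying their conditions (A5) and (A6′) has $O(|\triangle|^{-2})$ triangles, so it can only represent a polygon of perimeter $O(|\triangle|^{-1})=o(n^{1/5})$.

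Three questions follow. How long can the boundary be before every method loses the oracle rate? What changes if the analyst's polygon, which we call the *map*, only approximates the domain? What is lost without a map, given that one may try to learn the boundary from the data? Table 1 gives our answers for the smoothness orders that correspond to local linear smoothing and quadratic bivariate splines.

**Table 1.** Supremum-norm minimax rates, up to logarithms, for perimeter $L=n^\lambda$ and map error $\tau$. Assumptions (A1)–(A4) of Appendix A hold with $\varrho=2$ and $m=3$. Below the threshold the rate is $n^{-2/5}$.

| Map | Threshold for $\lambda$ | Rate above the threshold |
|---|---|---|
| Exact, $\tau=0$ | $13/15$ | between $n^{-6(2-\lambda)/17}$ and $n^{-2(2-\lambda)/7}$, for $\lambda<2$ |
| Fine, $0<\tau\ll1/L$ | $1/2$ | $n^{-4(1-\lambda)/5}$, for $\lambda<1$ |
| Coarse or absent, $\tau\ge(\log n)^4/L$ | $1/10$ | $n^{-4(1-\lambda)/9}$, for $\lambda<1$ |

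With an exact map, the oracle rate thus extends far beyond perimeter $n^{1/5}$. Any positive map error, however small, lowers the threshold to $n^{1/2}$ or less. Without a map, pairing nearby observations and ignoring the boundary is minimax up to logarithms, so learning the boundary cannot improve the worst-case exponent.

Two streams of earlier work are closest. The first concerns oracle estimation in additive models (Horowitz, Klemelä, and Mammen 2006). For least squares and $L_2$ loss, Wahl (2014) showed that the oracle rate survives if the nuisance function is well approximated by a sufficiently regular known space of dimension nearly $n$. Our exact-map upper bound follows that principle, but allows nonlinear links, supremum loss, and cells of arbitrary shape. Triangulation-based theory (Lai and Wang 2013; Wang et al. 2020) keeps the domain fixed. Huang (2026) gives minimax rates for a linear effect under spectral restrictions on spatial confounding.

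The second stream concerns the geometry of the support. Singh, Nowak, and Zhu (2008) and Azizyan, Singh, and Wasserman (2013) proved that knowledge of the support can improve prediction rates. Bertin and Klutchnikoff (2026) obtained pointwise density estimation rates on known singular domains. In those papers the target is the function on the domain. Here that function is a nuisance, which can be eliminated without being estimated. To our knowledge, none of the three thresholds has been published.

Our proofs build on several known ideas. Differencing nearby observations goes back at least to Yatchew (1997) and, for nonlinear models, Honoré and Powell (2005). Dano, Honoré, and Weidner (2025) remove polynomial trends from logit models by contrasts with entries in $\{-1,0,1\}$. Lower bounds comparing two mixtures with a random design density appear in Robins et al. (2009), and moment matching of a nuisance regression function appears in Wang et al. (2008). The most delicate issue here is that a simple polygon has a connected boundary, along which evidence could accumulate. We prevent this with a version of the unpredictable paths of Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) used in detection problems.

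Section 2 gives the model and the estimators. Section 3 states the rates and their consequences for SCBs. Section 4 describes the least favorable domains, and Section 5 discusses what remains open. Appendix A lists the assumptions, and Appendix B contains the proofs.

## 2. Methodology

### 2.1. Model Setup

Let $\mathcal O(L)$ be the set of open simple polygons in $[0,1]^2$ with perimeter at most $L$. We observe $n$ independent copies of $(Y,\mathbf X,\mathbf S)$, where $\mathbf X\in[0,1]^p$, $\mathbf S\in\Omega\in\mathcal O(L)$, and
$$
g\{\mathrm E(Y\mid\mathbf X=\mathbf x,\mathbf S=\mathbf s)\}=\sum_{k=1}^p\beta_k(x_k)+\alpha(\mathbf s).\tag{1}
$$
The $\beta_k$ have Hölder smoothness $\varrho\ge1$. The function $\alpha$ has $m\ge1$ bounded derivatives within $\Omega$, with no constraint across gaps. Write $\mathcal P(L)$ for the class of these models under the assumptions of Appendix A.

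A *map with error $\tau$* is a polygon $\Omega'\in\mathcal O(L)$ with $d_H(\partial\Omega,\partial\Omega')\le\tau$, where $d_H$ is Hausdorff distance. If $\tau=0$ the domain is known, and if $\tau\ge\sqrt2$ the map says nothing. Define
$$
R_n(L,\tau)=\inf_{\widehat\beta}\ \sup\ \mathrm E\max_{k\le p}\|\widehat\beta_k-\beta_k\|_\infty .
$$
The supremum is over models in $\mathcal P(L)$ and maps with error $\tau$. The estimator may use the data, the map, $L$, $\tau$, and the constants of the class.

Throughout, $L=n^\lambda$ with $\lambda>0$ fixed, and $n$ is large. Positive constants $c,C$ may depend on $\lambda$ and on the constants and response family in Appendix A. Put
$$
r=\frac{\varrho}{2\varrho+1},\qquad r_m=\Big(\frac1r+\frac1m\Big)^{-1},\qquad\rho_n=\Big(\frac{\log n}n\Big)^r .
$$
Thus $\rho_n$ is the oracle rate.

### 2.2. Matched-Group Estimators

Fix an integer $q$. A *group* $G=(I,I')$ is a pair of disjoint index sets with $1\le|I|=|I'|\le q$. Suppose that $M$ disjoint groups have been chosen using only the locations and the map. For a function $v$ of $(\mathbf x,\mathbf s)$, let
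$$
D_Gv=\sum_{i\in I}v(\mathbf X_i,\mathbf S_i)-\sum_{i\in I'}v(\mathbf X_i,\mathbf S_i).
$$
Assumption (A4) supplies statistics $\kappa_1(Y)$ and $\kappa_0(Y)$ whose conditional means have ratio $e^t$, where $t$ is the right side of (1). Set
$$
T_G=\prod_{i\in I}\kappa_1(Y_i)\prod_{i\in I'}\kappa_0(Y_i),\qquad T'_G=\prod_{i\in I}\kappa_0(Y_i)\prod_{i\in I'}\kappa_1(Y_i).
$$
Given the covariates and locations, and writing $\beta=\sum_k\beta_k$,
$$
\mathrm ET_G=\exp(D_G\beta+D_G\alpha)\,\mathrm ET'_G.\tag{2}
$$

Divide $[0,1]$ into $J=\lceil(M/\log M)^{1/(2\varrho+1)}\rceil$ equal bins. Let $\mathcal V$ consist of the sums $v=\sum_kv_k(x_k)$ in which each $v_k$ integrates to zero and is a polynomial of degree less than $\varrho$ on each bin. Call $u(\mathbf x)$ *local* if it is such a polynomial in one coordinate on one bin, and zero elsewhere. Define
$$
\Psi(v;u)=\frac1M\sum_G\big(T_Ge^{-D_Gv/2}-T'_Ge^{D_Gv/2}\big)D_Gu,\qquad
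|\Psi|(v)=J\sup_{u\text{ local},\ \|u\|_\infty\le1}|\Psi(v;u)|.
$$
Let $\widehat v$ minimize $|\Psi|$ over $\{v\in\mathcal V:\max_k\|v_k\|_\infty\le4\}$, and put $\widehat\beta_k=\widehat v_k-n^{-1}\sum_i\widehat v_k(X_{ik})$. If $M<3$, put $\widehat\beta_k=0$.

**Proposition 1.** *Let $\Delta=M^{-1}\sum_G|D_G\alpha|$. Under (A1), (A2), and (A4),*
$$
\mathrm E\max_k\|\widehat\beta_k-\beta_k\|_\infty\le C\,\mathrm E\min\{1,(\log M/M)^r+\Delta\}+Cn^{-1/2}.
$$
*The minimum is read as $1$ when $M<3$. The constant may depend on $q$, but not on $\Omega$.*

### 2.3. Forming the Groups

With a coarse map, we pair observations that share a square of a fine grid. With a fine map, we first discard the squares near $\partial\Omega'$. With an exact map, we partition $\Omega$ into cells that are small in the shortest-path distance within $\Omega$. In each cell we then select $I$ and $I'$ whose locations have nearly equal moments of all orders below $m$. Appendix B.2 gives the tuning parameters.

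## 3. Minimax Rates and Simultaneous Confidence Bands

We begin with a known domain, which is the setting of Yu et al. (2019).

**Theorem 1 (exact map).** *Assume (A1)–(A4). If $\lambda<1-r/m$, then $R_n(L,0)\asymp\rho_n$. If $1-r/m\le\lambda<2$, then*
$$
c\,(L/n^2)^{r_m}(\log n)^{-2}\le R_n(L,0)\le C\,(L/n^2)^{r_1}\log n .
$$

The lower bound exceeds $\rho_n$ by a power of $n$ whenever $\lambda>1-r/m$, so the threshold is sharp for every $m$. Above the threshold, the exponents of the two bounds agree only for $m=1$.

**Theorem 2 (fine map).** *Assume (A1)–(A4), $\lambda<1$, $\tau>0$, and $L\tau\to0$. Then*
$$
c\big\{\rho_n+(L/n)^{2r}(\log n)^{-3}\big\}\le R_n(L,\tau)\le C\big\{\rho_n+(L/n)^{2r}(\log n)^r\big\}.
$$

**Theorem 3 (coarse or absent map).** *Assume (A1)–(A4), $\lambda<1$, and $L\tau\ge(\log n)^4$. Then*
$$
c\big\{\rho_n+(L/n)^{\frac{2\varrho}{4\varrho+1}}(\log n)^{-8}\big\}\le R_n(L,\tau)\le C\big\{\rho_n+(L/n)^{\frac{2\varrho}{4\varrho+1}}(\log n)^{\frac{\varrho}{4\varrho+1}}\big\}.
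$$

The rates in Theorems 2 and 3 do not involve $m$. Smoothness of the spatial effect beyond one derivative therefore brings no gain in these regimes. The three thresholds are
$$
\lambda^*=1-\frac{\varrho}{m(2\varrho+1)},\qquad\lambda^*=\frac12,\qquad\lambda^*=\frac1{4\varrho+2}.\tag{3}
$$

For $\varrho=2$, the SCB of Yu et al. (2019) has half-width of order $\{\log n/(nh)\}^{1/2}$, with $h$ an undersmoothed bandwidth. This is one of the sequences $b_n$ in the next result.

**Corollary 1.** *Let $\rho_n\ll b_n\le\rho_n(\log n)^C$. Work in the setting of Theorem 1, 2, or 3, with the corresponding $\lambda^*$ from (3).*

1. *If $\lambda<\lambda^*$, the band $\widehat\beta_k\pm b_n$ covers $\beta_k$ on $[0,1]$ with probability tending to one, uniformly over models and maps.*
2. *If $\lambda>\lambda^*$, no band whose uniform asymptotic coverage exceeds $1/2$ has maximal width $O_P(b_n)$ uniformly over models and maps.*

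The proof of Theorem 3 also applies to a linear effect. With a coarse map and $0<\lambda<1$, its slope cannot be estimated faster than $(L/n)^{1/2}(\log n)^{-8}$. Any polynomial growth of the perimeter then rules out uniform root-$n$ estimation.

## 4. Least Favorable Domains

### 4.1. Rooms

For Theorem 1, the domain consists of rooms joined by thin corridors. A corridor of length $\delta$ lets $\alpha$ change by order $\delta^m$, and perimeter $L$ allows about $L/\delta$ corridors. We correlate the covariate with the room's level so that a room with one observation says almost nothing about $\beta_1$. Only observations that share a room are informative.

For Theorem 2, several lanes with different levels of $\alpha$ run along each row of a grid. In each square, one lane swells to fill the square while the others follow its edges. A map with positive error cannot show which lane has swollen. This produces about $L^2$ rooms with independent levels.

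### 4.2. Ribbons

For Theorem 3, thin ribbons occupy about a fraction $\epsilon$ of the domain, and $\alpha$ takes different levels on them. Changing the covariate density on the ribbons hides a change of nearly $\epsilon$ in $\beta_1$. Straight ribbons could be found by scanning along lines, so ours bend at random on every dyadic scale. This costs only a logarithmic factor in length. It makes them, up to logarithms, as hard to detect as isolated patches of the same width.

## 5. Concluding Remarks

The oracle rate in a GGAM depends on both the length of the boundary and what is known about it. The thresholds in (3) are worst-case statements. They use very thin passages, and they use the freedom in (A2) to choose a rough joint density. They do not contradict results for a fixed polygon. Our upper bounds concern a new estimator and give conservative bands; we do not claim that the estimator of Yu et al. (2019) reaches the thresholds.

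We have not determined the exact-map rate above its threshold when $m\ge2$. The logarithmic factors, the transition near $\tau=1/L$, and upper bounds for links outside (A4), such as the probit, also remain open.

## Appendix A: Regularity Assumptions

Fix $p\ge1$, $\varrho\ge1$, an integer $m\ge1$, and $C_0\ge8$.

**(A1)** Each $\beta_k$ has $\mathrm E\beta_k(X_k)=0$ and Hölder norm of order $\varrho$ at most one. For integer $\varrho$, this norm uses the Lipschitz constant of derivative $\varrho-1$. The weak partial derivatives of $\alpha$ of orders $0,\dots,m$ are bounded by one on $\Omega$.

**(A2)** The density of $(\mathbf X,\mathbf S)$ lies in $[C_0^{-1},C_0]$ on $[0,1]^p\times\Omega$. Each $X_k$ has a continuously differentiable marginal density.

**(A3)** Given $(\mathbf X,\mathbf S)$ with predictor $t$, the response has density $\varphi_t(y)=\exp[y\xi(t)-\mathcal B\{\xi(t)\}+\mathcal C(y)]$ with respect to a measure written $dy$. The function $\xi$ is analytic near zero, and $\xi(0)$ is interior to the natural parameter space.

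**(A4)** There are known $\kappa_0,\kappa_1\ge0$ such that $\mathrm E_t\kappa_1(Y)=e^t\,\mathrm E_t\kappa_0(Y)$. For $|t|\le p+1$, $\mathrm E_t\kappa_0(Y)$ is bounded away from zero, and every moment of $\kappa_0(Y)$ and $\kappa_1(Y)$ is bounded.

Assumptions (A1) and (A2) parallel those with the same labels in Yu et al. (2019), with $m=d+1$. The lower bounds do not use (A4), and the upper bounds do not use (A3). Both conditions hold in the following cases:

- Poisson or negative binomial responses with log link, using $(\kappa_1,\kappa_0)=(y,1)$.
- Binary responses with logit link, using $(y,1-y)$.
- Unit-variance Gaussian responses with identity link, using $(e^{y/2},e^{-y/2})$.

## Appendix B: Proofs

### B.1. Proof of Proposition 1

Condition on all locations. The observations remain independent, and each $\mathbf X_i$ has density in $[C_0^{-2},C_0^2]$. The loss is bounded, so we may assume that $M$ is large.

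Write $\Theta_G=T_G+T'_G$ and $\|v\|^2=\sum_k\|v_k\|_2^2$. Let $v_k^*$ be the binwise Taylor approximation of $\beta_k$, minus its integral. Then $v^*$ is feasible, and $\|v_k^*-\beta_k+\int\beta_k\|_\infty\le CJ^{-\varrho}$.

We claim that the following hold with probability at least $1-C/M$:
$$
|\Psi|(v^*)\le\varepsilon:=C\{J^{-\varrho}+\Delta+(J\log M/M)^{1/2}\},\tag{B.1}
$$
$$
M^{-1}\sum_G\Theta_G(D_Gv)^2\ge c\|v\|^2\quad\text{for all }v\in\mathcal V,\tag{B.2}
$$
$$
M^{-1}\sum_G\Theta_G\sum_{\substack{i,i'\in I\cup I'\\(i,k)\ne(i',k')}}1_E(X_{ik})1_{E'}(X_{i'k'})\le CJ^{-2}\quad\text{for all }k,k'\text{ and bins }E,E'.\tag{B.3}
$$

All moments of $\Theta_G$ are bounded. Multiplying the summands by $1\{\Theta_G\le M^{1/10}\}$ therefore changes nothing with probability $1-C/M$, and changes their means by $O(M^{-2})$.

For local $u$ with $\|u\|_\infty\le1$, we have $\mathrm P(D_Gu\ne0)\le C/J$. By (2), the summand of $\Psi(v^*;u)$ has mean at most $C(J^{-\varrho}+|D_G\alpha|)/J$ in absolute value. Its variance is at most $C/J$. Apply Bernstein's inequality to the $O(J)$ binwise Legendre polynomials. Since $J\le CM^{1/3}$, this gives (B.1). The summands in (B.3) have mean and variance $O(J^{-2})$, and $M/J^2\ge cM^{1/3}$. Bernstein's inequality and a union bound give (B.3).

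For (B.2), the conditional mean of $\Theta_G$ given the covariates is bounded below, and its second moment is bounded above. Hence the conditional mean of $\Theta_G\wedge1$ is at least $c$. For any $i\in I$, independence gives
$$
\mathrm E(D_Gv)^2\ge\operatorname{var}\{v(\mathbf X_i)\}\ge C_0^{-2}\|v\|^2 .
$$
Also $(D_Gv)^2\le CJ\|v\|^2$. We now use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$. If the mean of the sum has least eigenvalue $\mu$, then the sum has least eigenvalue at least $\mu/2$, except with probability $de^{-\mu/(8B)}$. For the forms $(\Theta_G\wedge1)(D_Gv)^2$ we have $d,B=O(J)$ and $\mu\ge cM$, which proves (B.2).

Work on this event, and put $e=\widehat v-v^*$. By the mean value theorem, $\Psi(v^*;u)-\Psi(\widehat v;u)=\mathcal A(e,u)$, where
$$
\mathcal A(v,u)=M^{-1}\sum_Ga_G\,D_Gv\,D_Gu,\qquad c\Theta_G\le a_G\le C\Theta_G .
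$$
The definition of $\widehat v$ gives $|\mathcal A(e,u)|\le2\varepsilon\|u\|_\infty/J$ for local $u$. Equivalence of norms for polynomials gives $\sum_{k,E}\|e_k1_E\|_\infty\le CJ\|e\|$. Thus $c\|e\|^2\le\mathcal A(e,e)\le C\varepsilon\|e\|$, and $\|e\|\le C\varepsilon$.

Choose $u=e_k1_E$ with the largest supremum norm. Since $D_G$ annihilates constants and $J\ge2$, (B.2) gives
$$
\mathcal A(u,u)\ge c\|u-\textstyle\int u\|_2^2\ge c\|u\|_\infty^2/J .
$$
In $\mathcal A(e-u,u)$, the products that involve the same observation and the same coordinate vanish. By (B.3), the other products total at most $C\|u\|_\infty\|e\|/J$. Since $\mathcal A(u,u)=\mathcal A(e,u)-\mathcal A(e-u,u)$, we obtain $\|u\|_\infty\le C\varepsilon$.

Finally, empirical centering at most doubles the error and adds $|n^{-1}\sum_i\beta_k(X_{ik})|$. This last term has unconditional mean at most $n^{-1/2}$. ∎

### B.2. Upper Bounds

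**Lemma B.1.** *Take $\mathcal N\ge n$ disjoint cells, possibly empty, that together contain $\mathbf S$ with probability at least $1/2$. Form as many disjoint pairs as possible within cells. Their number satisfies $\mathrm P(M<cn^2/\mathcal N)\le C\mathcal N/n^2$.*

*Proof.* Let $Z=\sum_l(n_l-1)_+\le2M$, where the $n_l$ are the cell counts. A cell of probability $u$ contributes $nu-1+(1-u)^n$ to $\mathrm EZ$. This function is increasing and convex, so $\mathrm EZ\ge cn^2/\mathcal N$. Deleting one observation changes $Z$ by at most one, and at most $2Z$ observations cause a change. The Efron–Stein inequality gives $\operatorname{var}Z\le2\mathrm EZ$. Chebyshev's inequality completes the proof. ∎

For $n\le\mathcal N=o(n^2)$, Proposition 1 therefore bounds the risk of pairing by
$$
C(\mathcal N\log n/n^2)^r+C\,\mathrm E\big[\Delta\,1\{M\ge cn^2/\mathcal N\}\big].\tag{B.4}
$$

**Lemma B.2.** *For $0<\delta<1$, every $\Omega\in\mathcal O(L)$ has a partition into at most $C(L/\delta+\delta^{-2})$ cells, such that any two points of a cell are joined in $\overline\Omega$ by a path of length at most $3\delta$.*

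*Proof.* Add to $\partial\Omega$ the parts within $\Omega$ of horizontal lines spaced $\delta$ apart. The result is a connected finite graph of length at most $L+2/\delta$. Traverse it by a walk of twice that length, and cut the walk into arcs of length at most $\delta$. Assign each point of $\Omega$ to an arc that it first meets when moving vertically downward. This move has length at most $\delta$. ∎

*Theorem 1.* Suppose first that $\lambda<1-r/m$, and take $\delta=n^{-r/m}$. Lemma B.2 gives at most $n^{1-2\iota}$ cells, for some $\iota>0$. On each cell, $\alpha$ is within $C\delta^m$ of its Taylor polynomial of degree $m-1$ at a point of the cell. This follows by integrating the derivatives of their difference $m$ times along the connecting paths. The polynomial has bounded coefficients.

Let $D=m(m+1)/2$ and fix an integer $q>D/\iota$. Suppose that a cell has at least $n^\iota$ unused observations. Map each $q$-subset of them to its sums of the $D$ monomials in $\mathbf s$ of degree below $m$. The images lie in $[0,q]^D$, which is covered by $(qn+1)^D$ cubes of side $1/n$. There are more subsets than cubes, so two subsets share a cube. Removing their common elements leaves a group with $|D_G\alpha|\le C(\delta^m+n^{-1})$.

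Repeat until no such cell remains. At most $n^{1-\iota}$ observations are left unused, so $M\ge n/(4q)$ and $\Delta\le Cn^{-r}$. Proposition 1 gives risk at most $C\rho_n$.

If $1-r/m\le\lambda<2$, take $\delta=(L/n^2)^{r_1}\ge n^{-r}$ and pair within the cells of Lemma B.2. Here $L/\delta=n^2\delta^{1/r}\ge n\ge\delta^{-2}$, and $\Delta\le C\delta$. Thus (B.4) is at most $C\delta\log n$.

*Theorem 2.* Use a grid of squares of side $\delta$, where $\delta^{-1}=\lceil\max(n^{1/2},C_1L)\rceil$. Discard the squares within distance $\tau$ of $\partial\Omega'$. Their area is at most $CL(\tau+\delta)$, so their probability is at most $1/2$ when $C_1$ is large. A retained square that contains an observation lies in $\Omega$, so $\Delta\le2\delta$. Apply (B.4) with $\mathcal N=\delta^{-2}$.

*Theorem 3.* Put $b=(L^2\log n/n^2)^{\varrho/(4\varrho+1)}$ and $\delta^{-1}=\lceil\max(n^{1/2},L/b)\rceil$, and use all squares. At most $CL/\delta$ of them meet $\partial\Omega$. The expected number of pairs in those squares is at most $C(L/\delta)n^2\delta^4$, and each such pair has $|D_G\alpha|\le2$. Every other pair has $|D_G\alpha|\le2\delta$. Hence (B.4) is at most
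$$
C\{\log n/(n^2\delta^2)\}^r+CL\delta\le C(\rho_n+b).\qquad∎
$$

### B.3. Tools for the Lower Bounds

Let $X_2,\dots,X_p$ be independent uniform variables with zero effects, and omit them. Fix an odd $C^\infty$ function $\psi$ supported in $(-1/2,1/2)$, with $\|\psi\|_\infty=1$. Put
$$
\beta_{\theta,h}(x)=\theta\,\psi\{(x-1/2)/h\}.
$$
Its Hölder norm is $O(\theta h^{-\varrho})$. We specify $\beta_1$ only up to a constant, since centering moves a constant of size at most $\theta$ into $\alpha$.

We will construct two priors, with a common map, under which $\beta_1=\beta_{\theta,h}$ and $\beta_1=-\beta_{\theta,h}$. An estimate with supremum error below $\theta$ determines the sign. If the two mixture laws of the sample have total variation distance $o(1)$, it follows that
$$
R_n\ge\theta/3.\tag{B.5}
$$

The bound $R_n\ge c\rho_n$ is the classical one (Stone 1982). It follows from Fano's inequality on the unit square, with uniform design and $\alpha=0$. Use $\lfloor1/h\rfloor$ disjoint translates of the bump, with $\theta=ch^\varrho$ and $h=(\log n/n)^{1/(2\varrho+1)}$. Their Kullback–Leibler divergences from the zero effect are $O(nh\theta^2)$.

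By (A3), there is $t_0>0$ for which
$$
\overline\varphi=\sup_{t\in\mathbb C,\,|t|\le2t_0}|\varphi_t|,\qquad\underline\varphi=\inf_{t\in[-t_0,t_0]}\varphi_t\qquad\text{satisfy}\qquad\int\overline\varphi^{\,2}/\underline\varphi\,dy<\infty.\tag{B.6}
$$
Indeed, $\overline\varphi/\varphi_0$ and $\varphi_0/\underline\varphi$ are at most $Ce^{\eta|y|}$, where $\eta\to0$ as $t_0\to0$. Cauchy's estimate gives $|\partial_t^k\varphi_t|\le k!\,t_0^{-k}\overline\varphi$ for $|t|\le t_0$.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is subadditive over products, and total variation is at most $H$.

The next lemma compensates for a shift of the predictor by changing mixture weights.

**Lemma B.3.** *Let $\pi$ be a probability vector on $\{-K,\dots,K\}$, and let $\ell_j$ be the Lagrange basis polynomials for these nodes. For $0<a\le t_0/(K+1)$ and $|b|\le a/K$, put $w_j(b)=\sum_i\pi_i\ell_j(i-b/a)$. Then $\sum_jw_j(b)=1$, $w_j(0)=\pi_j$, and, with an absolute constant $C$,*
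$$
|w_j(b)-\pi_j|\le C\{K+(1-\pi_0)4^K\}|b|/a,\tag{B.7}
$$
$$
\Big|\sum_jw_j(b)\varphi_{ja+b}-\sum_j\pi_j\varphi_{ja}\Big|\le(3Ka/t_0)^{2K+1}\,\overline\varphi.\tag{B.8}
$$
*If $\pi$ is symmetric, then $w_{-j}(b)=w_j(-b)$.*

*Proof.* The identities follow from $\sum_j\ell_j=1$, $\ell_j(i)=1\{i=j\}$, and $\ell_{-j}(z)=\ell_j(-z)$. Put $z=b/a$. The product formula for $\ell_j$ gives $|\ell_i(i-z)-1|\le e^{2K|z|}-1\le CK|z|$. For $j\ne i$, it gives
$$
|\ell_j(i-z)|\le e^2|z|\binom{2K}{K+j}\Big/\binom{2K}{K+i}.
$$
The ratio is at most one when $i=0$, and at most $4^K$ otherwise. This proves (B.7).

Next, interpolate $u\mapsto\varphi_{ua+b}(y)$ at the nodes and evaluate at $u=i-z$, where the function equals $\varphi_{ia}(y)$. The Lagrange remainder is at most $(a/t_0)^{2K+1}(2K+1)^{2K+1}\overline\varphi(y)$. Averaging over $i$ proves (B.8). ∎

We also need to turn a pattern of strips into a simple polygon. Let $0=\gamma_0\le\gamma_1\le\dots\le\gamma_{\mathcal I}=1$ be piecewise linear functions on $[1/2,1]$, each of total variation at most $A$. Finitely many interior jumps are allowed. Strip $i$ lies between $\gamma_{i-1}$ and $\gamma_i$. The *skeleton* is the union of:

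- the graphs of the $\gamma_i$, including vertical segments at their jumps;
- the segments $\{0,1/2,1\}\times[0,1]$;
- the segments $[0,1/2]\times\{\gamma_i(1/2)\}$, for $0\le i<\mathcal I$.

**Lemma B.4.** *For every $\zeta>0$, there is a polygon $\Omega\in\mathcal O\{C\mathcal I(1+A)\}$ with disjoint subsets $\Omega_1,\dots,\Omega_{\mathcal I}$, called teeth, such that:*

1. *The symmetric differences between teeth and strips, together with the rest of $\Omega$, have total area at most $\zeta$.*
2. *$\partial\Omega$ is within Hausdorff distance $\zeta$ of the skeleton.*
3. *For any numbers $a_i$, some smooth $\alpha$ equals $a_i$ on each $\Omega_i$ and has derivatives of orders $0,\dots,m$ bounded by $C\max_i|a_i|$.*

*Proof.* Replace the jumps by linear interpolation on short intervals common to all the $\gamma_i$. This preserves their order and does not increase their variation. Replace the resulting functions by $(1-\zeta')\gamma_i+\zeta'i/\mathcal I$, which makes the order strict.

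For $\zeta''<\zeta'/(4\mathcal I)$, let tooth $i$ be $\{1/2<s_1<1,\ \gamma_{i-1}+\zeta''<s_2<\gamma_i-\zeta''\}$. Join the bottom of its left edge to the spine $(0,\zeta'')\times(0,1)$ by a horizontal corridor of width $\zeta''$. The resulting comb is a simple polygon with the stated perimeter. The first two claims hold when the interpolation intervals and $\zeta'$ are small enough.

For the third claim, fix a smooth $\chi$ that equals zero on $[0,1/4]$ and one on $[1/2,1]$. Put $\alpha=a_i\chi(s_1)$ on tooth $i$ and its corridor, and $\alpha=0$ on the spine. ∎

For even $N$, a *block* will mean one of the $N^2/2$ grid squares of side $1/N$ in $[1/2,1]\times[0,1]$.

### B.4. Lower Bounds in Theorems 1 and 2

Fix $K$, and let $\pi$ be uniform. For $a\to0$, put $h=a^{1/\varrho}$, $\theta=a/\log n$, and $\beta=\beta_{\theta,h}$. Define
$$
\overline\pi_j=\int_0^1w_j\{\beta(x)\}\,dx,\qquad f_j(x)=w_j\{\beta(x)\}/\overline\pi_j .
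$$
By (B.7), the densities $f_j$ tend uniformly to one. The vector $\overline\pi$ is a probability vector, and it is symmetric because $\psi$ is odd.

Consider the following *room experiment*. There are $\mathcal N$ rooms of equal area, with independent unobserved labels drawn from $\overline\pi$. Locations are uniform on the union of the rooms. In a room with label $j$, the covariate has density $f_j$ and the predictor is $\pm\{ja+\beta(x)\}$. Let $Q_\pm$ be the two mixture laws of the sample.

**Lemma B.5.** *We have $H^2(Q_+,Q_-)\le C_K\{na^{4K+2}+n^2a^{1/r}/\mathcal N\}$.*

*Proof.* The locations have the same law under both signs, and the rooms are independent given the locations. In a room with one observation, the densities of $(X,Y)$ are $\sum_jw_j\{\pm\beta(x)\}\varphi_{ja\pm\beta(x)}(y)$. By (B.6) and (B.8), their squared Hellinger distance is at most $C_Ka^{4K+2}$.

In a room with $k\ge2$ observations, the densities are
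$$
\sum_j\overline\pi_j\prod_{l=1}^kf_j(x_l)\,\varphi_{\pm\{ja+\beta(x_l)\}}(y_l).
$$
If no $x_l$ lies in the support of $\beta$, the substitution $j\mapsto-j$ shows that they coincide. The complementary set has probability at most $Ckh$ under each label. On that set, use joint convexity of $(\sqrt u-\sqrt v)^2$ to compare the two signs at a fixed label. Since $H^2(\varphi_t,\varphi_{-t})\le Ct^2$, the room contributes at most $C_Kk^2ha^2$.

Finally, $k^2\le2k(k-1)$, and the expected sum of $k(k-1)$ over rooms is $n(n-1)/\mathcal N$. As $ha^2=a^{1/r}$, the result follows. ∎

In both applications, $a\le n^{-c}$. We fix $K$ so large that $na^{4K+2}\to0$.

*Theorem 1.* Let $1-r/m\le\lambda<2$ and $N=\lfloor L/\log n\rfloor$. Choose $\delta\asymp(L/n^2)^{r_m/m}$ with $1/\delta$ an even integer, and put $a=\delta^m/\log n$. The rooms are
$$
\big((2u-1)\delta,\,2u\delta\big)\times\big(i/N,\,(i+\tfrac12)/N\big),\qquad1\le u\le\frac1{2\delta},\quad0\le i<N .
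$$
There are $\mathcal N=N/(2\delta)$ of them, with total area $1/4$. Join consecutive rooms in each row by horizontal corridors, and join the first room of each row to a spine along $s_1=0$. Give the corridors and spine total area at most $n^{-2}$.

This simple polygon does not depend on the labels. Its perimeter is $O(N+1/\delta)=o(L)$, because $r_m/m<1/3$ and $\lambda>1/2$. Put $\alpha=\pm ja$ in a room with label $j$, and interpolate along the corridors with a smooth cutoff at scale $\delta$. The derivatives of $\alpha$ up to order $m$ are $O(a\delta^{-m})=o(1)$.

Take $\mathbf S$ uniform on the polygon, and take $X$ uniform outside the rooms. Then (A1) and (A2) hold, and the sample law is within $O(1/n)$ of the room experiment in total variation. Moreover,
$$
n^2a^{1/r}/\mathcal N\le C(\log n)^{1-1/r}\to0 .
$$
Lemma B.5 and (B.5) give the lower bound, with $\theta\asymp(L/n^2)^{r_m}(\log n)^{-2}$. ∎

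*Theorem 2.* The risk is nondecreasing in $\tau$, so assume that $0<\tau\le n^{-3}$. Take an even $N\sim L/\log n$, use the blocks as rooms, and put $a=(L/n)^{2r}(\log n)^{-2}$. Then $n^2a^{1/r}/\mathcal N\le C(\log n)^{2-2/r}\to0$.

Divide each row into strips labeled $-K,\dots,K$ from bottom to top. Within a block of label $j$, give the whole height of the row to strip $j$, with two exceptions. Over the first $\tau/8$ of the block's width, give the whole height to strip $K$. Over the next $\tau/8$, give it to strip $-K$. The exceptions have total area $O(n^{-2})$.

The separating functions have total variation $O(1)$. Whatever the labels, the skeleton is within Hausdorff distance $\tau/4$ of one fixed set. That set is the union of the block edges, the segment $\{0\}\times[0,1]$, and the segments $[0,1/2]\times\{i/N\}$ for $0\le i<N$.

Apply Lemma B.4 with $\zeta=\tau/4$. The polygons have perimeter $O(N)=o(L)$, and their boundaries are within $\tau$ of each other. Any one of them is therefore a common map.

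Take $\mathbf S$ uniform on the polygon. On teeth labeled $j$, use covariate density $f_j$ and $\alpha=\pm ja$. Elsewhere take $X$ uniform. Again (A1) and (A2) hold, and the sample law is within $O(1/n)$ of the room experiment. Thus (B.5) holds with $\theta=(L/n)^{2r}(\log n)^{-3}$. ∎

### B.5. Lower Bound in Theorem 3

For $0<\omega\le1/4$, define a random function on $[0,1]$ by
$$
F(t)=U+\sum_{j=1}^{\lceil\log_2(1/\omega)\rceil}\ \sum_{k=0}^{2^j}U_{jk}\big(2^{-j}-|t-k2^{-j}|\big)_+ .
$$
Here $U$ is uniform on $[-1,1]$, the $U_{jk}$ are uniform on $[0,1/4]$, and all are independent. Then $0\le F-U\le1/4$, and $F$ has Lipschitz constant $O\{\log(1/\omega)\}$.

**Lemma B.6.** *Let $\widetilde F$ be an independent copy of $F$, and let $V$ be the length of $\{t:|F(t)-\widetilde F(t)|\le\omega\}$. For every $k\ge1$,*
$$
\mathrm EV^k\le k!\,\{C\omega\log(1/\omega)\}^k .
$$

*Proof.* Take $0\le s<t\le1$ with $t-s\ge64\omega$. Choose $j$ with $2^{-j}\le(t-s)/2<2^{-j+1}$; this level occurs in the sum. The level-$j$ hat function centered nearest to $t$ vanishes on $[0,s]$ and exceeds $(t-s)/8$ at $t$. Given all variables except its coefficient, $F(t)$ is uniform on an interval of length at least $(t-s)/32$. Therefore
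$$
\mathrm P\big\{|F(t)-\widetilde F(t)|\le\omega\ \big|\ \widetilde F,\ F|_{[0,s]}\big\}\le\min\{1,64\omega/(t-s)\}.
$$
This bound is trivial when $t-s<64\omega$. Apply it successively at $0=t_0<t_1<\dots<t_k$ and integrate. This gives $\mathrm EV^k\le k!\,[\int_0^1\min(1,64\omega/u)\,du]^k$. ∎

**Lemma B.7.** *Let $N\le n$ be even, $n^{-1}\le\epsilon\le n^{-c}$, and $N^{-2}\le h\le1$. Suppose that*
$$
h\,n^2\epsilon^4N^{-2}(\log n)^6\to0.\tag{B.9}
$$
*Let $\beta$ and $\beta'$ be smooth functions with Hölder norms at most $1/2$ and supremum norms at most $\epsilon(\log n)^{-4}$. Suppose that they agree outside an interval of length $h$.*

*Then there are two priors on $\mathcal P(CN\log^2n)$ under which, up to constants, $\beta_1=\beta$ and $\beta_1=\beta'$, respectively. All their boundaries are within Hausdorff distance $2/N$ of each other. Their mixture laws for $n$ observations have total variation distance $o(1)$.*

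*Proof. Step 1: ribbons.* Put
$$
K=\lceil\log n/\log\log n\rceil,\qquad a=(\log n)^{-2},\qquad\omega=2K\epsilon .
$$
Rescale each block to the unit square, with coordinates $(t,z)$, and draw an independent $F$ for it. Assign the $2K$ nonzero labels, in a fixed order, to the lanes
$$
F(t)+(l-1)\epsilon\le z<F(t)+l\epsilon,\qquad1\le l\le2K,
$$
intersected with the block. Give label zero to the rest of the block. Denote the label at $\mathbf s$ by $\Lambda(\mathbf s)$.

Because $U$ is uniform, the label at every fixed point has the same distribution: $\pi_j=\epsilon/2$ for $j\ne0$, and $\pi_0=1-K\epsilon$. With probability at least $1/4$, namely when $U<-1/2$, the entire block has label zero.

Use Lemma B.3 with this $\pi$. Since $4^K=n^{o(1)}$, (B.7) gives $|w_j(b)-\pi_j|=o(\epsilon)$ for $|b|\le\epsilon(\log n)^{-4}$. In particular, $w_j(b)/\pi_j\in[1/2,3/2]$. The right side of (B.8) is at most $n^{-2}\overline\varphi$. Define
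$$
\nu_\Lambda(\mathbf s,x,y)=\frac{w_j\{\beta(x)\}}{\pi_j}\,\varphi_{ja+\beta(x)}(y),\qquad j=\Lambda(\mathbf s),
$$
and define $\nu'_\Lambda$ in the same way from $\beta'$. Averaging over $\Lambda$ gives
$$
|\mathrm E\nu'_\Lambda-\mathrm E\nu_\Lambda|\le2n^{-2}\overline\varphi.\tag{B.10}
$$

*Step 2: one block.* Let $Q$ and $Q'$ be the laws on one block of Poisson processes with intensities $8n\nu_\Lambda$ and $8n\nu'_\Lambda$, averaged over $\Lambda$. Let $\nu_0$ be $\nu_\Lambda$ with all labels zero, and let $P$ be the corresponding Poisson law. Then $Q\ge P/4$ and $\nu_0\ge\underline\varphi/2$.

Write $\langle u,v\rangle=8n\int uv/\nu_0$, integrating over the block and over $(x,y)$. Consider two Poisson laws with intensities $8n(\nu_0+u)$ and $8n(\nu_0+v)$. The product of their likelihood ratios has $P$-expectation $\exp\langle u,v\rangle$.

Put $u=\nu_\Lambda-\nu_0$ and $u'=\nu'_\Lambda-\nu_0$. Let tildes denote the same quantities for an independent copy $\widetilde\Lambda$. Expanding the exponentials gives
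$$
H^2(Q,Q')\le4\,\mathrm E_P\Big(\frac{dQ'}{dP}-\frac{dQ}{dP}\Big)^2=4\sum_{k\ge1}\frac{\mathrm EW_k}{k!},
$$
where
$$
W_k=\langle u',\widetilde u'\rangle^k-\langle u',\widetilde u\rangle^k-\langle u,\widetilde u'\rangle^k+\langle u,\widetilde u\rangle^k .
$$
The term $\mathrm EW_1$ is the squared norm of $\mathrm Eu'-\mathrm Eu$. By (B.10), it is at most $Cn^{-3}N^{-2}$.

For $k\ge2$, note that $|u|$ and $|u'|$ are at most $C(1\{\Lambda\ne0\}+\omega)\overline\varphi$. In rescaled coordinates, each ribbon has area at most $\omega$, and the two ribbons overlap in area at most $\omega V$. By (B.6), each of the four inner products is therefore bounded in absolute value by
$$
Z=CnN^{-2}\omega(V+\omega).
$$
Moreover, $\widetilde u'-\widetilde u$ vanishes unless $x$ lies in an interval of length $h$. Its inner products with $u$ and $u'$ are thus at most $2hZ$ in absolute value. It follows that $|W_k|\le4khZ^k$.

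Lemma B.6 gives $\mathrm EZ^k\le k!\,z_n^k$, where $z_n=CnN^{-2}\omega^2\log n$. By (B.9), $N^2hz_n^2\to0$. Since $N^2h\ge1$, we also have $z_n\to0$. Summing over $k$ yields
$$
H^2(Q,Q')\le C(n^{-3}N^{-2}+hz_n^2).
$$
The $N^2/2$ blocks are independent. Hence the squared Hellinger distance between the full Poisson mixtures is $O(n^{-3}+N^2hz_n^2)=o(1)$.

*Step 3: polygons and fixed sample size.* Clip the lane boundaries to their blocks. Each row then consists of $2K+2$ ordered strips: the lanes, and one strip of label zero on either side. Each separating function has total variation $O(\log n)$, including its jumps between blocks.

Lemma B.4, with $\zeta=n^{-2}$, gives a polygon of perimeter $O(N\log^2n)$. It also gives a function $\alpha$ that equals $ja$ on teeth labeled $j$ and has derivatives $O(Ka)=o(1)$. Every skeleton contains the lines $[0,1]\times\{i/N\}$ for $0\le i<N$. Any two of the boundaries are therefore within Hausdorff distance $2/N$.

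On the polygon, use the intensity $8n\,\pi_j^{-1}w_j\{\beta(x)\}\varphi_{\alpha(\mathbf s)+\beta(x)}(y)$, taking $j=0$ outside the teeth. Do the same for $\beta'$. This changes each Poisson law by $O(1/n)$ in total variation.

The total intensity lies in $[8n/5,8n]$. After normalization, it defines model (1) with a design density that lies in $[1/2,8]$ and is smooth in $x$. Thus (A1) and (A2) hold.

With probability $1-o(1)$, uniformly over the labels, the process has at least $n$ points. A randomly ordered selection of $n$ of them is an independent sample from the model. The selection rule does not depend on the model, so it cannot increase total variation. ∎

To prove Theorem 3, we may assume that $\lambda>1/(4\varrho+2)$, since otherwise $\rho_n$ dominates. Take an even $N\sim L(\log n)^{-3}$, and put
$$
\epsilon=(L/n)^{2\varrho/(4\varrho+1)}(\log n)^{-4},\qquad h=\epsilon^{1/\varrho},\qquad\theta=\epsilon(\log n)^{-4}.
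$$
The condition on $\lambda$ gives $N^2h\to\infty$, and the left side of (B.9) is $O\{(\log n)^{-4}\}$. The perimeter is $o(L)$. Since $2/N\le\tau$, any one of the polygons is a common map. Apply Lemma B.7 to $\pm\beta_{\theta,h}$, and then use (B.5). ∎

For the linear effect mentioned in Section 3, keep $N$ and take $h=1$, $\epsilon=(L/n)^{1/2}(\log n)^{-4}$, and $\theta=\epsilon(\log n)^{-4}$. Lemma B.7 then applies to the functions $\pm\theta(2x-1)$.

### B.6. Proof of Corollary 1

If $\lambda<\lambda^*$, the risk of $\widehat\beta_k$ is $O(\rho_n)=o(b_n)$. Markov's inequality gives the coverage statement.

If $\lambda>\lambda^*$, the relevant construction has $\theta/b_n\to\infty$, and its two mixtures have total variation distance $o(1)$. When a band covers $\beta_1$ and has width below $\theta$, its center determines the sign of the bump. A band with the stated coverage and width would therefore give a test whose two error probabilities have sum bounded away from one. This contradicts the total variation bound. The same argument applies to any other component. ∎
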